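# Swimming in Circles: A Game Need Not Have a Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hakim, Milionis, Papadimitriou and Piliouras define the limit of a game as the distribution over sink equilibria that the noisy replicator dynamics produces from a prior. The noise is meant to be small. We ask whether this distribution converges as the noise vanishes, and show that it need not. On an open set of two-player games whose sink equilibria are all strict Nash equilibria, the outcome from the uniform prior returns infinitely often to within $\varepsilon$ of *every* distribution over the sinks. Averaging over noise levels does not repair the definition: for every averaging scheme there is an eight-player game in which the averaged probability of a sink oscillates between $\varepsilon$ and $1-\varepsilon$. In contrast, if the step size vanishes faster than the variance of the noise, every game has a limit, given by an explicit formula.

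**Keywords:** Replicator Dynamics · Sink Equilibria · Vanishing Noise.

## 1 Introduction

Papadimitriou and Piliouras [12] proposed that a game be understood through the long-run behavior of players who learn. Hakim, Milionis, Papadimitriou and Piliouras [9] turned this proposal into a computational problem. Play starts at a mixed profile drawn from a prior and follows the replicator dynamics with a little noise. A strategy whose probability reaches zero is extinct. Once play is pure, a Markov chain of better responses carries it to a sink equilibrium. The resulting distribution over the sinks is the *limit of the game*.

Part of the appeal of this object is that it needs no theory of equilibrium selection. It does, however, need a noise level, which is no part of the game. This would be harmless if all sufficiently small levels gave nearly the same answer.

> *Question 1: Does the distribution over sink equilibria converge as the noise vanishes, at least in generic games?*

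Failures of convergence in game dynamics are often cured by averaging. One could average uniformly over small noise levels, or on a logarithmic scale, or simply agree on one sequence of levels.

> *Question 2: Is there a way of averaging over vanishing noise levels that gives every game a limit?*

To our knowledge neither question has been considered. We answer both in the negative. The reason is that near an attracting cycle, strategies fall to ever smaller probabilities before they recover. The noise level determines at which step of the cycle they first fail to recover, and this can determine the sink.

### Our contributions

- We construct open sets of two-player games in which the noise level selects the outcome, almost regardless of the starting point. Up to any prescribed error, every distribution over the sinks is selected at arbitrarily small noise levels (Theorem 2). Convergence already fails on an open set of $6\times3$ games.
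- We show that every averaging scheme fails on some game, under the uniform prior (Theorem 3). A single game defeats any given countable collection of schemes.
- We locate the role of the step size $\eta$ and the noise $\delta$, whose trade-off is raised as an open problem in [9]. The negative results hold for all step sizes as $\delta^2/\eta\to0$. If instead $\delta\to0$ and $\delta^2/\eta\to\infty$, a limit always exists (Theorem 1), but the replicator has no influence on it.

### Related work

**Cycles in game dynamics.** Our basic gadget is a variant of Shapley's game [13]. The geometric slowing of orbits near an attracting heteroclinic cycle, and the divergence of their time averages, are classical [7, 8, 11]. Biggar and Papadimitriou study the relation between sinks and attractors [3] and give a spectral test for the stability of cycles [4]. Hirota [10] shows that basin probabilities of the noiseless replicator can be noncomputable. That construction also uses a geometrically slowing clock, and a preparation strategy that synchronizes most of the prior, as our starter does. In those works there is no noise, and the basin probabilities are well defined.

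**Noise and extinction.** Bakhtin [1] finds the small-noise limit of diffusions near heteroclinic networks on the logarithmic time scale, without absorption. For neutrally stable cyclic competition with extinction, Berr et al. [2] find that the survival probabilities do converge as the population grows.

**Divergent limits elsewhere.** Gibbs measures need not converge at zero temperature [5, 15], even along a prescribed sequence of temperatures [6]. The last step of our Theorem 3 is a Baire category argument of the kind used to produce maps with divergent statistics; see Talebi [14].

## 2 Preliminaries

Consider a normal-form game with disjoint strategy sets and $N$ strategies in total. For a mixed profile $x$, let $r_s(x)$ be the gain to the owner of strategy $s$ from switching to $s$. The replicator dynamics is $\dot x_s=x_sr_s(x)$. We write $F$ for this vector field, $\Phi_t$ for its flow, and $x(t)=\Phi_t(x)$.

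The *noisy replicator dynamics* with step $\eta\in(0,1]$ and noise $\delta>0$ is
$$X_0=x,\qquad X_{n+1}=\Pi\big(\Phi_\eta(X_n)+\xi_n\big).$$
Here $\xi_n$ is $\delta$ times a standard Gaussian vector, projected orthogonally onto the tangent space of the face spanned by the support of $X_n$. The map $\Pi$ is the Euclidean projection onto that face. We use two elementary facts.

- If $0<X_{n,s}<1$, then $\xi_{n,s}$ has conditional variance in $[\delta^2/2,\delta^2]$.
- For each player, $\Pi(y)_s=(y_s-\gamma)^+$ for some $\gamma\ge0$. Hence $\|\Pi(y)-y\|_1=2\sum_sy_s^-$, and every $s$ with $y_s<0$ becomes extinct.

At a non-pure profile, each step loses a strategy with probability bounded below. So the process almost surely stops at a pure profile, the *landing profile*.

The *sink equilibria* are the sink strongly connected components of the better-or-equal response graph. The *Conley–Markov chain* of [9] takes each strict improvement with probability proportional to the gain, and each tie with a probability that is sent to zero. Let $h_v$ be its limiting hitting distribution over the sinks from the pure profile $v$. Put
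$$\sigma=\delta/\sqrt\eta,\qquad L=\log(1/\sigma),\qquad \Lambda_{\eta,\sigma}(x)=\mathbb E\,[\,h_{\text{landing profile}}\,].$$
For a prior $\pi$, let $\Lambda_{\eta,\sigma}(\pi)=\int\Lambda_{\eta,\sigma}(x)\,d\pi(x)$. Thus $\sigma$ is the noise intensity per unit of time. For a fixed step, $\sigma\to0$ just means $\delta\to0$. Distances between distributions are in total variation.

*Justification.* In [9] the deterministic step is written with a best-response vector, described as the replicator dynamics, and approximated by multiplicative weights. We use the replicator flow itself, and make no claim about literal best-response steps. The noise, the extinction rule and the Markov chain are those of [9].

We begin with the regime in which nothing goes wrong. For a pure profile $v$, write $x(v)=\prod_{s\in v}x_s$.

**Theorem 1.** *For every game there is a constant $C$ such that, for all $x$, $\eta$ and $\delta$, the distribution $\Lambda_{\eta,\sigma}(x)$ is within $C(\delta+\sigma^{-2})$ of $\sum_vx(v)h_v$.*

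*Proof.* We may assume that $\delta$ and $\sigma^{-2}=\eta/\delta^2$ are small. Let $y_n=\Phi_\eta(X_n)+\xi_n$. Given the past and the event $y_{n,s}<0$, the overshoot $y_{n,s}^-$ is stochastically dominated by $\delta|\mathcal N(0,1)|$. This event occurs at most once for each $s$. Hence for every fixed polynomial $f$,
$$\sum_n\mathbb E\,|f(X_{n+1})-f(y_n)|=O(\delta).\tag{1}$$

Before landing, the conditional mean of $\|y_n\|^2$ is at least $\|X_n\|^2+\delta^2-O(\eta)$. Since $\|X_n\|$ is bounded, (1) shows that landing takes $O(\delta^{-2})$ steps in expectation.

Now take $f(x)=x(v)$. The players' noises are independent and centered, so the conditional mean of $f(y_n)$ is $f(X_n)+O(\eta)$. Summing over the steps before landing, the probability of landing at $v$ is $x(v)+O(\eta/\delta^2+\delta)$. ∎

In this regime the algorithm of [9] for the $h_v$ gives the limit from mixed profiles as well. From now on $\sigma\to0$.

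## 3 Two-Player Games with No Limit

Let $K_\alpha$ be the set of mixed profiles with all coordinates at least $\alpha$, where $\alpha>0$ is small enough that this set is nonempty. This section proves the following.

**Theorem 2.** *Let $q\ge2$ and $\varepsilon,\alpha>0$. Let $\mathcal M$ be a finite set of distributions on $\{1,\dots,q\}$ that contains the point masses. There is a nonempty open set of $(|\mathcal M|+q+2)\times(|\mathcal M|+1)$ games, each with the following properties.*

1. *It has exactly $q$ sink equilibria, all of them strict Nash equilibria.*
2. *For every $\mu\in\mathcal M$ there is a sequence $\sigma_n\to0$ such that, for every $x\in K_\alpha$ and all steps $\eta_n\in(0,1]$,*
$$\limsup_n\|\Lambda_{\eta_n,\sigma_n}(x)-\mu\|\le\varepsilon .$$

The sequence $\sigma_n$ does not depend on $x$, so averaging over a prior does not remove the oscillation.

**Corollary 1.** *Let $\pi$ be the uniform prior, and let $\eta$ be any function of $\sigma$. For all $q\ge2$ and $\varepsilon>0$ there is a nonempty open set of two-player games with $q$ sinks in which every distribution over the sinks is within $\varepsilon$ of an accumulation point of $\Lambda_{\eta,\sigma}(\pi)$ as $\sigma\to0$. There is also a nonempty open set of $6\times3$ games in which the probability of a sink has $\liminf\le\varepsilon$ and $\limsup\ge1-\varepsilon$.*

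*Proof.* Let $\mathcal M$ be an $\varepsilon/3$-net containing the point masses or, for the second claim, just two point masses. Choose $\alpha$ with $\pi(K_\alpha)\ge1-\varepsilon/3$. Apply Theorem 2 with error $\varepsilon/3$, and then Fatou's lemma. ∎

### 3.1 Outline of the Construction

1. The noiseless dynamics follows a cycle of pure profiles. The time $t_k$ spent at the $k$-th profile grows geometrically, with a large ratio.
2. A *starter* strategy makes all orbits from $K_\alpha$ enter the cycle at the same place and with comparable times $t_k$.
3. If $L$ is a suitable constant times $t_k$, the noisy process follows the cycle through step $k$. By then the strategies needed to go further are dying out, so it lands there.
4. *Exit* strategies are negligible until landing, but dominate the Markov chain afterwards. They send different places on the cycle to different distributions over the sinks.

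### 3.2 Definitions

**Definition 1 (Clock game).** Fix $m\ge3$, $0\le q<m$, and parameters $b,g,H,P,M$. The *cycle strategies* are the residues modulo $2m$. The odd ones belong to Row and the even ones to Column. Against a cycle strategy $k$, an opposing cycle strategy $s$ earns
$$0\ \text{ if } s=k+1,\qquad -1\ \text{ if } s=k-1,\qquad -b\ \text{ otherwise.}$$

Row also has a *starter* $d$, which always earns $-b$. Against $d$, column $0$ earns $M$ and the other columns earn $0$.

Finally, Row has *exits* $e_1,\dots,e_q$. If $q>0$, each column $c\ne0$ carries a distribution $\mu_c$ on $\{1,\dots,q\}$, and $\mu_{2j}$ is the point mass at $j$ for $1\le j\le q$. Exit $e_j$ earns $-P$ against column $0$ and $g\mu_c(j)$ against column $c\neq0$. Against $e_j$, column $2j$ earns $H$ and the other columns earn $0$.

For $m=3$ and $q=2$ this is the following game.

| | $0$ | $2$ | $4$ |
|---|---|---|---|
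| $1$ | $0,-1$ | $-1,0$ | $-b,-b$ |
| $3$ | $-b,-b$ | $0,-1$ | $-1,0$ |
| $5$ | $-1,0$ | $-b,-b$ | $0,-1$ |
| $d$ | $-b,M$ | $-b,0$ | $-b,0$ |
| $e_1$ | $-P,0$ | $g,H$ | $0,0$ |
| $e_2$ | $-P,0$ | $0,0$ | $g,H$ |

**Definition 2 (Losses and deficits).** Let $v_k$ be the pure profile $\{k-1,k\}$, and let $\ell_k(s)=-r_s(v_k)$. A strategy is *$k$-far* if it is none of $k-2,k-1,k,k+1$. The *deficit* of $s$ is $D_s(t)=\log(\max_{s'}x_{s'}(t)/x_s(t))$, where $s'$ ranges over the strategies of the same player. In particular $x_s\le e^{-D_s}$.

In the clock game the losses are as follows.

- We have $\ell_k(k+1)=-1$, $\ell_k(k-2)=1$ and $\ell_k(k+2)=b$.
- Every $k$-far strategy other than an exit has loss $b-1$ or $b$.
- Exits always have loss at least $-g-1$, and loss $P$ when $k\equiv1\pmod{2m}$.

**Definition 3 (Tame orbit).** Let $\lambda>0$. In any game, an orbit is *$\lambda$-tame* if there are a compact forward-invariant set $V$ and a time $\Delta>0$ such that $\|D\Phi_\Delta\|<e^{\lambda\Delta}$ on $V$ and
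$$\frac1T\int_0^T\operatorname{dist}(x(t),V)\,dt\to0\qquad(T\to\infty).$$

### 3.3 Correctness of the Construction

#### Tracking and extinction

The next two lemmas hold in every game, uniformly in $\eta\in(0,1]$. Put $X(t)=\Phi_{t-n\eta}(X_n)$ for $n\eta\le t<(n+1)\eta$.

**Lemma 1.** *Suppose the orbit of $x$ is $\lambda$-tame, and let $T=L/(2\lambda)$. Let $\mathcal E$ be the event that $\|\sum_{i<n}\xi_i\|\le\sigma L$ whenever $n\eta\le T$. Then $\Pr[\mathcal E]\to1$ as $\sigma\to0$. For small $\sigma$, on $\mathcal E$ we have $\|X(t)-x(t)\|\le\sigma^{1/3}$ for all $t\le T$.*

*Proof.* Doob's inequality gives $\Pr[\mathcal E^c]\le NT/L^2\to0$. The projection acts nontrivially at most $N$ times, and at step $n$ it moves the point by at most $\|\xi_n\|$. So on $\mathcal E$,
$$X(t)=x+\int_0^tF(X)+O(\sigma L)\qquad(t\le T).$$
By Gronwall's inequality, $\|X(t+u)-\Phi_u(X(t))\|\le C\sigma L$ whenever $0\le u\le\Delta$ and $t+u\le T$.

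Choose $r>0$ such that $\|D\Phi_\Delta\|\le e^{\lambda\Delta}$ within distance $2r$ of $V$. Call $j$ *bad* if $\operatorname{dist}(x(j\Delta),V)>r$. If $j\ge1$ is bad, forward invariance keeps the orbit at distance at least $r/C$ from $V$ throughout $[(j-1)\Delta,j\Delta]$. Hence the bad indices have density zero.

Let $\epsilon_j=\|X(j\Delta)-x(j\Delta)\|$. While $\epsilon_j\le r$ we have $\epsilon_{j+1}\le e^{\lambda\Delta}\epsilon_j+C\sigma L$, with $e^{\lambda\Delta}$ replaced by a larger constant when $j$ is bad. By induction,
$$\epsilon_j\le Cj\sigma L\,e^{\lambda T+o(T)}\le\sigma^{1/2-o(1)}\qquad(j\Delta\le T).$$
The Gronwall estimate covers the intermediate times. ∎

**Lemma 2.** *Suppose the orbit of $x$ is $\lambda$-tame, and fix $\kappa>0$ and a strategy $s$. Suppose that, along a sequence $\sigma\to0$, there are intervals $I\subseteq[0,L/(2\lambda)]$ of length at least $3L/\kappa$ on which $r_s(x(t))\le-\kappa$. Then along this sequence $s$ becomes extinct with probability tending to $1$.*

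*Proof.* Let $\beta=e^{-\kappa\eta/2}$, and let $n_0$ be the first index with $n_0\eta\in I$. Define $z_{n_0}=1$ and $z_{n+1}=\beta z_n+\zeta_n$. Here $\zeta_n=\xi_{n,s}$ if $0<X_{n,s}<1$, and otherwise $\zeta_n$ is an independent $\mathcal N(0,\delta^2)$ variable.

Suppose that $\mathcal E$ holds and $s$ survives. By Lemma 1, $r_s(X(t))\le-\kappa/2$ on $I$. In particular $X_{n,s}<1$ there, so $\zeta_n=\xi_{n,s}$. The projection does not increase a surviving coordinate, so $0<X_{n,s}\le z_n$ on $I$. Summation by parts gives $z_n\le\beta^{n-n_0}+2\sigma L$. Therefore
$$0<z_n\le3\sigma L\quad\text{whenever } n\eta\in I \text{ and } (n-n_0)\eta\ge2L/\kappa.\tag{2}$$

It remains to show that (2) is unlikely. Cut its range into blocks of $h=\lceil\sqrt L/\eta\rceil$ steps. The number of complete blocks tends to infinity. If a block starts with $0<z_n\le3\sigma L$, then $z_{n+h}=o(\sigma)+Y$, where $Y=\sum_{i<h}\beta^i\zeta_{n+h-1-i}$.

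Put $w=\delta^2\sum_{i<h}\beta^{2i}$, so that $w\ge e^{-\kappa}\sigma^2$. Given the past, $Y$ is centered, has variance at least $w/2$, and is sub-Gaussian with variance parameter $w$. Thus $\mathbb EY^4\le16w^2$. By Hölder's inequality, $\mathbb EY^-=\frac12\mathbb E|Y|$ is at least an absolute constant times $\sqrt w$. The Paley–Zygmund inequality then gives $\Pr[Y\le-c\sqrt w]\ge c$ for an absolute constant $c>0$. So for small $\sigma$, each block violates (2) with conditional probability at least $c$. ∎

These lemmas already settle the case of convergence to a strict equilibrium.

**Corollary 2.** *If $x(t)$ converges to a strict Nash equilibrium $v$, then $\Lambda_{\eta,\sigma}(x)$ converges to the point mass at $v$ as $\sigma\to0$.*

*Proof.* The eigenvalues of $DF$ at a pure profile $v$ are the numbers $r_s(v)$ for $s\notin v$. Here they are negative, so the orbit is $\lambda$-tame for every $\lambda>0$. Choose $\kappa>0$ with $r_s(v)<-\kappa$ for all $s\notin v$. Apply Lemma 2 with $\lambda=\kappa/8$ and $I=[L/\kappa,4L/\kappa]$. ∎

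Strict equilibria have open basins, so the error $\varepsilon$ in Corollary 1 cannot be zero when the sinks are strict equilibria.

#### The noiseless clock

**Lemma 3.** *Let $A=5/\alpha^2$, $g\ge0$, $b\ge\max(4A,g+4)$ and $P=(2b)^{2m+1}$, and let $M$ be sufficiently large. For every game in some neighborhood of the clock game and every $x\in K_\alpha$, there are times $\sqrt M=T_1<T_2<\cdots$ with the properties below. We call $[T_k,T_{k+1}]$ phase $k$, and write $t_k$ for its length.*

*(a) In phase $k$, the strategies $k-1$ and $k$ have deficit $0$, and*
$$x_{k-2}(t)\le e^{-(t-T_k)/2},\qquad x_{k+1}(t)\le Ce^{-(T_{k+1}-t)/2},\qquad x_s(t)\le e^{-t/4}\ \text{ for $k$-far } s.$$

*(b) In phase $k$, every $s$ satisfies $D_s(t)=D_s(T_k)+\ell_k(s)(t-T_k)+O(1)$, where $\ell_k$ is computed in the perturbed game.*

*(c) We have $t_k\ge2T_k$ for $k\ge1$, and $T_{k+1}\le2bT_k$ for $k\ge2$.*

*(d) For all $k$ and all $x,x'\in K_\alpha$, we have $t_k(x)\le A\,t_k(x')$.*

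*Proof.* In this proof constants do not depend on $M$, $k$ or $x$, and $o(1)$ refers to $M\to\infty$, uniformly in $k$ and $x$. Let $B$ bound the absolute values of all payoffs other than $M$.

*The start.* Consider first the unperturbed game. On $[0,1]$ we have $x_d\ge\alpha e^{-2B}$. For every column $c\ne0$,
$$\log\frac{x_0(t)}{x_c(t)}=M\int_0^tx_d+O(1+t).\tag{3}$$
It follows that $\int_0^{T_1}(1-x_0)=o(1)$. So for every row $s\neq1$ and all $t\le T_1$,
$$\log\frac{x_s(t)}{x_1(t)}=\log\frac{x_s(0)}{x_1(0)}-\ell_1(s)t+o(1),\qquad 1\le\ell_1(s)\le B.$$
In particular $(1-o(1))\alpha e^{-bt}\le x_d(t)\le(1+o(1))\alpha^{-1}e^{-bt}$. Substituting into (3), we obtain
$$\frac{T_1}2<D_s(T_1)<2BT_1\ \text{ for rows } s\ne1,\qquad \frac{\alpha M}{2b}<D_c(T_1)<\frac{2M}{\alpha b}\ \text{ for columns } c\ne0.\tag{4}$$
These are strict inequalities at a fixed time on a compact set, so they persist in a neighborhood of the game. We shrink the neighborhood so that its radius is $o(1)$.

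*One phase.* We maintain the following invariant at $T_k$, which holds for $k=1$ by (4):
$$D_{k-1}=D_k=0,\qquad D_{k+1}\ge3T_k,\qquad D_s\ge T_k/2\ \text{ for $k$-far } s.$$
Let $T_{k+1}$ be the first later time $t$ at which either $D_{k+1}(t)=0$, or $D_s(t)=t/4$ for some $k$-far $s$. Until then the far strategies contribute $O(Me^{-t/4})$ to any payoff. Since $t\ge\sqrt M$, this contribution and its integral are $o(1)$.

Strategy $k$ beats $k-2$ by $1+o(1)$ against $k-1$, and by $b-1+o(1)$ against $k+1$. So $\log(x_k/x_{k-2})$ grows at rate at least $1/2$. Hence $k-1$ and $k$ keep deficit $0$, the first inequality in (a) holds, and
$$\dot D_{k+1}\le-\tfrac12+Ce^{-(t-T_k)/2}.$$
Thus $T_{k+1}$ is finite, and integrating back from $T_{k+1}$ gives the second inequality. The third holds by the definition of $T_{k+1}$. This proves (a). Now
$$\dot D_s=\ell_k(s)+O(x_{k-2}+x_{k+1}+Me^{-t/4}),$$
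and integration proves (b).

Next we bound the length of the phase. By (b), $t_k\le(1+o(1))D_{k+1}(T_k)$. Let $k\ge2$. By (4), $D_{k+1}(T_1)\le At_1\le bT_k/4$. Summing (b) over the earlier phases gives
$$D_{k+1}(T_k)\le bT_k/4+(b+1)T_k+O(k).$$
Since $T_k\ge3^{k-1}\sqrt M$, we conclude that $T_{k+1}\le2bT_k$.

Still assuming $k\ge2$, let $j<k$ be the last index with $j\equiv1\pmod{2m}$. Then $T_{k+1}\le(2b)^{2m}T_{j+1}\le\frac32(2b)^{2m}t_j$, and so
$$(P-2)\,t_j\ge b\,T_{k+1}.\tag{5}$$

We can now show that no far strategy ends the phase. If $s$ is far and $\ell_k(s)\ge1$, then (b) gives $D_s(t)\ge t/2-O(1)>t/4$. This covers every case except the exits for $k\ge2$. For an exit, summing (b) and using (5) gives
$$D_s(t)\ge(P-2)t_j-(g+2)t-O(k)\ge t.\tag{6}$$

So the phase ends with $D_{k+1}=0$, and $t_k=(1+o(1))D_{k+1}(T_k)\ge2T_k$. This proves (c), and also shows that $t_k\ge\frac23T_{k+1}$. Every $(k+1)$-far strategy either satisfies (6) or has $\ell_k(s)\ge1-o(1)$. In both cases $D_s(T_{k+1})\ge T_{k+1}/2$. Finally, $D_{k+2}(T_{k+1})\ge(b-o(1))t_k\ge3T_{k+1}$. The invariant is restored.

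*Comparing two orbits.* For a cycle strategy $s\notin\{k-1,k,k+1\}$, (b) gives
$$D_s(T_{k+1})=\Big(D_s(T_k)+\frac{\ell_k(s)}{|\ell_k(k+1)|}D_{k+1}(T_k)\Big)\big(1+O(1/t_k)\big).$$
The other three cycle strategies have deficit $0$ at $T_{k+1}$. By (4), the deficits of the cycle strategies along two orbits agree at their respective times $T_2$ up to a factor $4/\alpha^2+o(1)$. The coefficients above are positive and independent of the orbit, and $\sum_k1/t_k=o(1)$. So the same bound holds at every later $T_k$. Since $t_k=(1+o(1))D_{k+1}(T_k)$, this and (4) prove (d). ∎

#### Reading the outcome

*Proof of Theorem 2.* Let $m=|\mathcal M|+1$, and let the distributions $\mu_c$ enumerate $\mathcal M$. Take
$$g=4(q+1)/\varepsilon,\qquad H=4g/\varepsilon,\qquad\lambda=g+3,\qquad b=72\lambda A^2.$$
Take $P$, $M$ and a sufficiently small neighborhood from Lemma 3.

*The sinks.* Each $(e_j,2j)$ is a strict equilibrium. Against a column $c\ne0$, Row's best responses are exits, and Column's best response to $e_j$ is $2j$. From column $0$, best responses lead to row $1$ and then to column $2$. Hence there are no other sinks.

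*The Markov chain.* Let $c\ne0$ be a column. In the unperturbed game, the total gain available at $v_c$ or at $v_{c+1}$ is at most $g+q+1$, and the move to $e_j$ gains at least $g\mu_c(j)$. At $(e_j,c)$ with $c\ne2j$, the move to column $2j$ gains $H$, and all other moves together gain at most $g$. So from $v_c$ or $v_{c+1}$, the chain reaches sink $j$ within two steps with probability at least $(1-\varepsilon/2)\mu_c(j)$. These path probabilities are continuous in the payoffs. Hence $h_{v_c}$ and $h_{v_{c+1}}$ are within $\varepsilon$ of $\mu_c$ throughout a small neighborhood.

*The landing profile.* Every orbit from $K_\alpha$ is $\lambda$-tame with $V=\{v_1,\dots,v_{2m}\}$. Indeed, the eigenvalues of $DF$ on $V$ are at most $g+2$. By (a), each phase contributes $O(1)$ to $\int\operatorname{dist}(x(t),V)\,dt$, and the $T_k$ grow geometrically.

Fix a reference point $x^*\in K_\alpha$. Let $k\to\infty$ with $k\equiv c\pmod{2m}$, and define the noise levels by
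$$L=4\lambda A\,t_k(x^*).$$
For any $x\in K_\alpha$, parts (c) and (d) give
$$T_{k+1}+t_k/2\le2t_k\le L/(2\lambda),\qquad b\,t_k\ge18L.$$
By (5) also $Pt_j\ge18L$, where $j<k$ is the last index congruent to $1$. We apply Lemma 2 on three intervals. Each lies within one phase, at a distance tending to infinity from both of its ends. By (a), the orbit on it approaches the pure profile of that phase.

- On the middle third of phase $j$, with $\kappa=P/2$, the exits become extinct.
- On the middle third of phase $k$, with $\kappa=b/2$, the other $k$-far strategies become extinct.
- On $[T_{k+1}+t_k/6,\;T_{k+1}+t_k/2]$, with $\kappa=b/2$, the strategy $k-2$ becomes extinct, because it is $(k+1)$-far.

With probability tending to $1$, only $k-1$, $k$ and $k+1$ can survive. The landing profile is then $v_c$ or $v_{c+1}$, which proves the theorem. ∎

## 4 Averaging over the Noise

In the games above the outcome cycles regularly on the scale $\log\log(1/\sigma)$. One might therefore hope to recover a limit by averaging on that scale, or on a coarser one.

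An *averaging scheme* is a sequence of probability measures $\nu_n$ on pairs $(\eta,\sigma)\in(0,1]\times(0,\infty)$ such that $\nu_n(\sigma>\sigma_0)\to0$ for every $\sigma_0>0$. A single sequence of vanishing noise levels is a special case.

**Theorem 3.** *For every $\varepsilon>0$ there is a continuous family of eight-player games, indexed by an open rectangle, each with exactly two sink equilibria, with the following property. Let $\pi$ be the uniform prior. For every averaging scheme there is a residual set of parameters at which the probability of the first sink under $\int\Lambda_{\eta,\sigma}(\pi)\,d\nu_n$ has $\liminf\le\varepsilon$ and $\limsup\ge1-\varepsilon$.*

A countable intersection of residual sets is nonempty, so one game defeats any countable list of schemes.

The idea is to let one clock sample another. In logarithmic time the samples form a rotation of the circle. A counter compares the number of samples in an arc with the number expected from its length. When the rotation is rational the counter drifts, and its likely direction is decided by the denominator. Both directions therefore occur densely in the family.

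### 4.1 The Game

Let $\varepsilon'=\varepsilon/3$ and $m\ge\max(3,1/\varepsilon')$. This fixes the strategy sets below, and we choose $\alpha$ with $\pi(K_\alpha)\ge1-\varepsilon'$. Take the clock game without exits ($q=g=0$), with $b=4A$ and with $M$ from Lemma 3. The conclusions of that lemma remain valid when $b$ is replaced in the payoffs by any $b'$ in a small open interval around $b$.

**Lemma 4.** *There is a continuous, strictly increasing function $\rho(b')>1$ such that every orbit of this clock from $K_\alpha$ satisfies $T_k\sim Z\rho(b')^k$, for some $Z=Z(x,b')>0$.*

*Proof.* Apply Lemma 3(b) to strategy $k+1$, from the moment it loses the lead until it regains it. For $k\ge2m$ this gives
$$t_k=\sum_{i=1}^{2m-3}a_it_{k-i}+O(1),\qquad(a_i)=(b',\,b'-1,\,\dots,\,b',\,b'-1,\,1).$$
Let $\rho=\rho(b')$ be the positive solution of $\sum_ia_i\rho^{-i}=1$. Then $f_k=t_k\rho^{-k}$ is a fixed average of the preceding $2m-3$ terms, with positive weights, plus a summable error. The companion matrix is stochastic and primitive, so $f_k$ converges. The limit is positive, because $f_k\ge(1+C/t_k)^{-1}\min_if_{k-i}$ and $\sum_k1/t_k<\infty$. Summing the $t_k$ proves the claim. ∎

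Write $\rho=\rho(b)$. The parameters of the family are $\theta=\log\rho(b')/\log\rho$, which ranges over an open interval, and $\tau\in(0,1)$. The first six players form the *machine*.

- Two players play the clock with parameter $b'$. We keep the notation $x_s$ and $T_k$ for this *first clock*.
- Two players play the clock with parameter $b$, with all payoffs multiplied by $e^\tau$. This speeds up time by the factor $e^\tau$. We write $y_s$ for the probabilities in this *second clock*.
- The *shadow* has two strategies, $0^*$ and $2^*$. They earn what columns $0$ and $2$ would earn against Row of the first clock. We write $z$ for the probability of $2^*$.
- The *counter* has strategies $1$ and $2$. Strategy $2$ earns $0$, and strategy $1$ has the multilinear payoff $x_0\,z\,(y_0-1/m)$.

The last two players do not affect the machine.

- The *judge* has strategies $1,1',2,2'$, where $i$ and $i'$ have *opinion* $i$. She earns $W$ if her opinion equals the counter's strategy. She earns a further $\Gamma$ if she plays an unprimed strategy $i$ and the closer calls $i$ or $i'$.
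- The *closer* can *wait*, which earns $0$, or *call* one of the judge's four strategies. A correct call earns $\Gamma$ and an incorrect call earns $-\Gamma'$.

Let $B_0\ge1$ be a Lipschitz constant for the machine's vector field over the whole family. Put $\lambda=B_0+1$ and $W=24\lambda$. We take $\Gamma>W$ sufficiently large, and define $\Gamma'$ by $\Gamma-\Gamma'\alpha/3=-2\Gamma/\alpha$. Let $E_i$ be the set of pure profiles in which the judge has opinion $i$ and the closer waits.

**Lemma 5.** *The game has exactly two sinks. If $\Gamma$ is large enough, then from any profile in $E_i$ the Conley–Markov chain reaches sink $i$ with probability at least $1-\varepsilon'$.*

*Proof.* When the judge and closer play $(i,\text{call }i)$, both play strict best responses whatever the machine does. From any profile, best responses by the closer, the judge and the closer lead to one of these two pairs.

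The machine has a unique sink, because one of its profiles is reachable from all others. Indeed, best responses bring both clocks to $v_2$, and then the shadow to $2^*$. There the counter is indifferent and can move to $1$. So the whole game has exactly two sinks.

Consider the moves
$$(i',\text{wait})\to(i',\text{call }i')\to(i,\text{call }i')\to(i,\text{wait})\to(i,\text{call }i),$$
together with the shortcut $(i,\text{call }i')\to(i,\text{call }i)$. At each of the first four states, the listed moves have total gain at least $\Gamma$. All other moves have total gain at most a constant $C_0$ independent of $\Gamma$. So the chain reaches $(i,\text{call }i)$ with probability at least $1-4C_0/\Gamma$. ∎

### 4.2 Both Outcomes Are Dense

**Lemma 6.** *For each $i\in\{1,2\}$ there is a dense set of parameters at which the following holds. For a set of starting points in $K_\alpha$ of prior mass at least $(1-\varepsilon')^2$, the counter converges to $i$ under the noiseless dynamics.*

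*Proof.* Fix a starting point in $K_\alpha$. The log-odds $S$ of the counter's strategy $1$ satisfy $\dot S=f\cdot(y_0-1/m)$, where $f=x_0z$.

We first show that $f$ consists of asymptotically equal pulses at the times $R_n=T_{2+2mn}$, when column $2$ overtakes column $0$. The shadow satisfies $z/(1-z)=c\,x_2/x_0$ for a constant $c>0$, so $f\le\min(x_0,cx_2)$. Outside the phases congruent to $1$ or $2$, one of the columns $0$ and $2$ is far, and $f=O(e^{-t/4})$. In the two phases adjacent to $R_n$, Lemma 3(a) gives $f(R_n+u)=O(e^{-|u|/2})$.

For bounded $u$, at time $R_n+u$ we have $x_1\to1$ and $x_0+x_2\to1$ as $n\to\infty$. Hence $\log(x_2/x_0)\to u$, and
$$f(R_n+u)\to\frac{ce^u}{(1+e^u)(1+ce^u)}.$$
Let $w>0$ be the integral of this limit over $\mathbb R$.

By Lemma 4, $R_n\sim Z\rho^{\theta(2+2mn)}$, and phase $k$ of the second clock begins at a time asymptotic to $e^{-\tau}Z'\rho^k$. Neither $Z$ nor $Z'$ depends on $\tau$. Put $\omega=2m\log\rho$. In the coordinate $(\log t+\tau-\log Z')/\omega$, phase $k$ of the second clock begins at $k/(2m)+o(1)$, and the time $R_n+u$ lies at $\psi+n\theta+o(1)$, where
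$$\psi=\big(\log(Z\rho^{2\theta}/Z')+\tau\big)/\omega .$$
Column $0$ leads in the phases congruent to $0$ and $1$. These correspond to the arc $J=(0,1/m)$ of $\mathbb R/\mathbb Z$.

Let $\theta$ be rational with denominator $Q$ in lowest terms, where $m\nmid Q$, and suppose that $2mQ\psi\notin\mathbb Z$. Then the finitely many points $\psi+n\theta\bmod1$ avoid the multiples of $1/(2m)$. By Lemma 3(a) and dominated convergence, the $n$-th lap of the first clock changes $S$ by
$$w\big(\mathbf 1_J(\psi+n\theta)-1/m\big)+o(1).$$
Over $Q$ consecutive laps, $\psi+n\theta$ visits each of the points $(\{Q\psi\}+l)/Q$, $0\le l<Q$, once, where braces denote fractional parts. The number of these points in $J$ is $\lceil Q/m\rceil$ if $\{Q\psi\}<\{Q/m\}$, and $\lfloor Q/m\rfloor$ otherwise. The variation of $S$ over $Q$ laps is bounded. Thus $S\to+\infty$ in the first case and $S\to-\infty$ in the second.

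Take $Q$ prime, with $Q\equiv-1\pmod m$ if $i=1$ and $Q\equiv1\pmod m$ if $i=2$. By Dirichlet's theorem, $Q$ can be arbitrarily large. As $\tau$ crosses an interval of length $\omega/Q$, the point $Q\psi$ goes once around the circle. So for every starting point in $K_\alpha$, the counter converges to $i$ for a fraction $1-1/m$ of these $\tau$. By Fubini's theorem, some $\tau$ in the interval works for a set of starting points of mass at least $(1-1/m)\pi(K_\alpha)$. Letting $Q\to\infty$ gives a dense set of pairs $(\theta,\tau)$. ∎

**Lemma 7.** *Suppose the noiseless orbit from a point of $K_\alpha$ has its counter converging to $i$. Then the landing profile lies in $E_i$ with probability tending to $1$ as $\sigma\to0$, uniformly in $\eta$.*

*Proof.* Consider the judge's odds of $1$ against $1'$ and of $2$ against $2'$. Both start in $[\alpha,1/\alpha]$. Their logarithms are nondecreasing, and grow at rate at most $\Gamma$ times the probability of a call.

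While both odds are at most $2/\alpha$, each of the judge's strategies has probability at most $1-\alpha/3$. Every call then earns at most $-2\Gamma/\alpha$, so the probability of a call is at most $\alpha^{-1}e^{-2\Gamma t/\alpha}$. The logarithms of the odds therefore grow by at most $1/2<\log2$. Hence these bounds hold for all time.

It follows that the closer converges to waiting and the judge to opinion $i$. For large $t$, every call and every strategy with the other opinion has $r_s\le-W/2$.

Let $V$ be the set of mixed profiles in which the counter plays $i$, the closer waits, and the judge mixes $i$ and $i'$ with odds in $[\alpha,2/\alpha]$. This set is compact and invariant, and the orbit converges to it. The variational equation along an orbit in $V$ has three parts.

- The machine's coordinates evolve autonomously and grow by at most a factor $e^{B_0t}$.
- The coordinate of each call, and of each strategy with the other opinion, satisfies a scalar linear equation with nonpositive coefficient.
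- The remaining coordinate moves mass between $i$ and $i'$. It is driven by the others with bounded coefficients. Its own coefficient is zero, because the judge is indifferent between $i$ and $i'$ while the closer waits.

So $\|D\Phi_t\|\le Ce^{B_0t}$ on $V$, and the orbit is $\lambda$-tame. Apply Lemma 2 to the calls and to the strategies with the other opinion, with $\kappa=W/2$ and $I=[L/(4\lambda),L/(2\lambda)]$. ∎

### 4.3 Failure of Every Scheme

**Lemma 8.** *For fixed $\eta$, $\sigma$ and starting point, the law of the landing profile is continuous in the payoffs.*

*Proof.* Drive all games with the same standard Gaussian vectors, and fix a game $G$. The affine hull of a face is partitioned into finitely many convex regions, on each of which the support of the projection $\Pi$ is constant. Their boundaries have measure zero. So almost surely, at every step before landing, $\Phi_\eta(X_n)+\xi_n$ lies in the interior of a region.

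By induction on $n$, as $G'\to G$ the $n$-th iterate in $G'$ converges to the $n$-th iterate in $G$ and eventually has the same support. Landing takes finitely many steps, so the landing profile is almost surely the same for all $G'$ close enough to $G$. Dominated convergence completes the proof. ∎

*Proof of Theorem 3.* Let $p^i_n(\theta,\tau)$ be the probability of landing in $E_i$, averaged over $\pi$ and $\nu_n$. By Lemma 8 it is continuous. By Lemmas 6 and 7 and Fatou's lemma, $\liminf_np_n^i\ge(1-\varepsilon')^2>1-2\varepsilon'$ on a dense set of parameters. Hence, for each $i$ and $n_0$, the set
$$\{(\theta,\tau):\ p^i_n(\theta,\tau)>1-2\varepsilon'\text{ for some }n\ge n_0\}$$
is open and dense. The intersection of these sets is residual. At each of its points, Lemma 5 shows that each of the two sinks has averaged probability at least $(1-2\varepsilon')(1-\varepsilon')\ge1-\varepsilon$ for infinitely many $n$. ∎

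## 5 Discussion and Open Questions

The map from priors to distributions over sinks in [9] is well defined at every noise level. Our results show that the noise level must be specified as part of the model. Sending it to zero fails on open sets of games, and no averaging scheme works for all games. Letting the noise dominate the drift gives a limit, but removes the replicator from the answer.

The oscillation is slow, and the constants in our constructions are large. Successive changes of outcome in Theorem 2 occur at doubly exponentially small noise levels. An answer that stays stable over many orders of magnitude of $\delta$ therefore need not be close to a limit.

Several questions remain.

- Theorem 3 concerns a special family of games. Does averaging uniformly in $\log\log(1/\sigma)$ give a limit for Lebesgue-almost every game?
- What is the smallest game for which convergence fails on an open set? Does Theorem 3 hold with two players?
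- We expect Theorem 2 to carry over to multiplicative weights with a small step, and to finite populations, but have not proved this here. For a fixed multiplicative-weights step, Theorem 3 seems to need a new counter, because its pulses need not be asymptotically equal.
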